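\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathtt{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\trace}[1]{\mathrm{tr}\left(#1\right)}
\newcommand{\spn}[1]{\mathrm{span}\left(#1\right)}
\newcommand{\rank}[1]{\mathrm{rank}\left(#1\right)}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Which Observations Make Low-Rank Representation\\ Unique for Every Dictionary?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Sun and Yan showed that noiseless Low-Rank Representation (LRR) has a unique solution whatever dictionary is used. We ask how much of the data can be hidden before this property is lost. For an arbitrary linear observation operator $\cP$, we prove that the problem
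\begin{eqnarray*}
\min_{Z} \norm{Z}_*, & \textrm{s.t.} & \cP(X)=\cP(AZ),
\end{eqnarray*}
has at most one solution for every dictionary $A$ and all data $X$ if and only if the kernel of $\cP$ is a staircase in suitable orthonormal coordinates. For every other operator, uniqueness fails already on rank-one data, and we determine the least rank of a dictionary that causes a failure. Such dictionaries are always rare: for any $\cP$, those that admit a $d$-dimensional solution set have codimension at least $d$.
\end{abstract}

\section{Introduction}
Data drawn from several subspaces can be analyzed by writing the samples as combinations of dictionary atoms, with a coefficient matrix of low rank. Given data $X\in\R^{m\times n}$ and a dictionary $A\in\R^{m\times q}$, the noiseless form of LRR \cite{lrr} is
\begin{eqnarray}\label{eq:lrr}
\min_{Z}\ \norm{Z}_*, & \textrm{s.t.} & X=AZ.
\end{eqnarray}
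Liu, Sun and Yan \cite{source} proved that \eqref{eq:lrr} has exactly one minimizer whenever it is feasible, gave a formula for it, and noted that the constraint $X=AZB$ can be treated in the same way. The formula was later extended to other unitarily invariant norms \cite{yu} and spectral regularizers \cite{deng}, and the minimizer was shown to be a strong one \cite{strong}. What is unusual about this uniqueness theorem is that it assumes nothing about the dictionary.

In practice, entries of $X$ may be missing, or only sketches of $X$ may be stored. If a linear map $\cP:\R^{m\times n}\to\R^p$ describes what is observed, the problem becomes
\begin{eqnarray}\label{eq:main}
\min_{Z}\ \norm{Z}_*, & \textrm{s.t.} & \cP(X)=\cP(AZ).
\end{eqnarray}
For entrywise sampling this is the model of Liu and Li \cite{liuli}. Uniqueness can now fail. We call $A$ \emph{ambiguous} if \eqref{eq:main} has more than one minimizer for some $X$. For instance, let $\cP$ read the diagonal of a $2\times2$ matrix. Then $A=\Id$ is ambiguous, because for $X=\Id$ all of the matrices
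\begin{eqnarray}\label{eq:example}
\left[\begin{array}{cc}1&t\\t&1\end{array}\right], && |t|\leq1,
\end{eqnarray}
are optimal. This suggests a question: \emph{which operators $\cP$ have no ambiguous dictionary, and how many can the others have?}

The closest general results are those of Hoheisel and Paquette \cite{flat} and of Fadili, Nghia and Phan \cite{radial}. They characterize the uniqueness of a given minimizer of a given problem, and do not identify the operators for which their conditions always hold. Uniqueness for all data is known for generic designs, for example with polyhedral norms \cite{lasso,schneider}, and the underlying convex geometry goes back to \cite{elr}. In those results the whole measurement operator is generic. In \eqref{eq:main} the operator $\cP$ is fixed, possibly very degenerate, and only $A$ varies.

We will answer both parts of the question. The operators without ambiguous dictionaries turn out to be exactly those whose kernel is a \emph{staircase}. Sufficiency is a matrix form of the classical argument for the uniqueness of best $H^1$ approximation \cite{doob} (see \cite{blecher} for related noncommutative results), and we claim no novelty for that argument. For entrywise sampling, necessity follows by embedding \eqref{eq:example}. Our contributions are necessity for arbitrary linear operators, whose kernels come with no coordinates and need not contain any rank-one matrix, and a bound on the size of the set of ambiguous dictionaries.

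\section{Uniqueness of the Solution to Problem \eqref{eq:main}}
All matrices are real. We write $\norm{\cdot}$ for the spectral norm, and take orthogonal complements with respect to $\ip{W}{H}=\trace{W^TH}$. Let $\cN=\ker\cP$, and let $\cN_r$ be the span of the matrices of rank at most $r$ in $\cN$. Thus $\cN_r=\cN$ for $r\geq m$.

A subspace $\cS\subseteq\R^{m\times n}$ is a \emph{staircase} if there are an orthonormal basis $v_1,\dots,v_n$ of $\R^n$ and subspaces $\cU_1\subseteq\cdots\subseteq\cU_n$ of $\R^m$ such that
\begin{equation}\label{eq:stair}
\cS=\{H:\ Hv_j\in\cU_j \textrm{ for } j=1,\dots,n\}.
\end{equation}
After orthogonal changes of the row and column coordinates, $\cS$ then consists of all matrices supported on a Young diagram. Equivalently, $\cS$ is the kernel of a map $H\mapsto(C_1HD_1,\dots,C_kHD_k)$ in which the null spaces of the $C_i$ and the column spaces of the $D_i$ both increase with $i$. The problems of \cite{source} have $k=1$.

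\begin{theorem}[Classification]\label{thm:class}
Let $r\geq2$.
\begin{enumerate}
\item[(i)] If $\cN_r$ is a staircase, then no dictionary of rank at most $r$ is ambiguous.
\item[(ii)] Otherwise there are a dictionary of rank at most $r$ and a rank-one matrix $X$ for which problem \eqref{eq:main} has two distinct minimizers, one of rank one. The same failure also occurs for an invertible dictionary.
\end{enumerate}
In particular, $\cP$ has no ambiguous dictionary if and only if $\cN$ is a staircase.
\end{theorem}

The proof also shows that a dictionary of rank at most one is never ambiguous. So the least rank of an ambiguous dictionary is the least $r\geq2$ for which $\cN_r$ is not a staircase. The next theorem limits how many such dictionaries there can be.

\begin{theorem}[Generic Uniqueness]\label{thm:generic}
Let $\cP$ be arbitrary and $q,d\geq1$. Let $\cB_d$ be the set of $A\in\R^{m\times q}$ such that, for some $X$, the minimizers of problem \eqref{eq:main} form a set of dimension at least $d$. Then $\cB_d$ is semialgebraic and has codimension at least $d$. In particular, for almost every $A$ the minimizer is unique for all feasible data simultaneously.
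\end{theorem}

The bound cannot be improved in general. For the operator in \eqref{eq:example}, every $2\times2$ dictionary with nonzero orthogonal rows is ambiguous, as one sees by rotating $Z$ and rescaling the data. So $\cB_1$ has codimension one. For $\cP=\mathrm{tr}$, a square $A\neq0$ and $\trace{X}\neq0$, the solution set has dimension $t(t+1)/2-1$, where $t$ is the multiplicity of the largest singular value of $A$. By the count of von Neumann and Wigner \cite{vnw}, this is exactly the codimension of such matrices.

Three corollaries follow. The first shows that it is easier to certify all dictionaries than to certify one.

\begin{corollary}\label{cor:test}
The operator $\cP$ has no ambiguous dictionary if and only if
\begin{equation}\label{eq:test}
\trace{(W^TH)^2}=0\quad\textrm{for all } H\in\cN,\ W\in\cN^\perp.
\end{equation}
For rational $\cP$ this can be checked in polynomial time. In contrast, it is NP-hard to decide whether the single dictionary $A=\Id$ is ambiguous.
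\end{corollary}

The second concerns samples that are measured by different sensors.

\begin{corollary}\label{cor:sensors}
Let $\cP(X)=(C_1x_1,\dots,C_nx_n)$, where $x_j$ is the $j$-th column of $X$. There is no ambiguous dictionary if the null spaces of the $C_j$ are totally ordered by inclusion. Otherwise there is one of rank two.
\end{corollary}

The third transfers the description of ambiguous dictionaries to noisy data, by a standard argument (compare \cite{flat}).

\begin{corollary}\label{cor:noise}
Fix $\lambda>0$. A dictionary $A$ is ambiguous if and only if, for some $X$, the function $\norm{Z}_*+\lambda\norm{\cP(AZ-X)}_2^2$ has more than one minimizer.
\end{corollary}

The proofs rest on a notion that involves neither the dictionary nor the norm. A \emph{tie} of a matrix subspace $\cN$ is a pair $(H,W)$ such that
\begin{equation*}
0\neq H\in\cN,\quad W\in\cN^\perp,\quad W^TH\textrm{ is symmetric},\quad \rank{W^TH}=\rank{H}.
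\end{equation*}
Its \emph{rank} is $\rank{H}$. It is \emph{simple} if $W^TH$ has exactly one positive eigenvalue, counted with multiplicity. Since $\trace{W^TH}=0$, there are no ties of rank one, and all ties of rank two are simple.

We need five lemmas. The first is a version of the known description of the flat parts of the nuclear norm sphere \cite{flat}.

\begin{lemma}\label{lem:kkt}
Suppose problem \eqref{eq:main} is feasible. There is a $W\in\cN^\perp$ such that, with $Y=A^TW$, we have $\norm{Y}\leq1$ and $\ip{Y}{Z}=\norm{Z}_*$ for every minimizer $Z$. Every $K$ in the span of the differences of minimizers satisfies
\begin{equation}\label{eq:kkt}
AK\in\cN,\qquad Y^TK=K^TY,\qquad YY^TK=K.
\end{equation}
If $K\neq0$, then $(AK,W)$ is a tie.
\end{lemma}
\begin{proof}
The orthogonal complement of $\{K:AK\in\cN\}$ is $A^T\cN^\perp$. At a minimizer $Z_0$, the nuclear norm has a subgradient $Y=A^TW$ in this complement. Thus $\norm{Y}\leq1$ and $\ip{Y}{Z_0}=\norm{Z_0}_*$. As $\ip{Y}{\cdot}$ is constant on the feasible set, the same equality holds at every minimizer $Z$.

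Let $Z=\sum_i\sigma_ia_ib_i^T$ be a singular value decomposition with $\sigma_i>0$. The equality forces $a_i^TYb_i=1$, hence $Yb_i=a_i$ and $Y^Ta_i=b_i$. So $Y^TZ=\sum_i\sigma_ib_ib_i^T$ is symmetric and $YY^TZ=Z$. Linearity gives \eqref{eq:kkt}. Finally, $S=W^TAK=Y^TK$ satisfies $K=YS$, so
\begin{equation*}
\rank{K}\leq\rank{S}\leq\rank{AK}\leq\rank{K}.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:dictionary}
Let $(H,W)$ be a tie of $\cN$ of rank $s$. Write $W^TH=V\Lambda V^T$, where $V^TV=\Id$ and $\Lambda$ is an invertible $s\times s$ diagonal matrix. Then
\begin{equation*}
A_1=HV|\Lambda|^{-1}
\end{equation*}
is an ambiguous dictionary of rank $s$, and it can be completed to an invertible ambiguous dictionary $[A_1,A_2]$. If the tie is simple, then in both cases the data and one of the minimizers can be taken to have rank one.
\end{lemma}
\begin{proof}
The null space of $H$ is contained in that of $W^TH$, and they have the same dimension. Hence $H=HVV^T$. Let $J=|\Lambda|^{-1}\Lambda$, a diagonal matrix of signs. Then
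\begin{equation}\label{eq:cert}
A_1^TW=|\Lambda|^{-1}V^TH^TW=JV^T.
\end{equation}
Split $\Lambda=\Lambda_+-\Lambda_-$ into its positive and negative parts. Since $\trace{\Lambda}=\ip{W}{H}=0$, both parts have the same trace $c>0$. Put
\begin{equation*}
Z_+=\Lambda_+V^T,\qquad Z_-=-\Lambda_-V^T,\qquad X=A_1Z_+.
\end{equation*}
As $A_1(Z_+-Z_-)=H$, the matrices $Z_\pm$ are distinct and feasible, and both have nuclear norm $c$. By \eqref{eq:cert}, any feasible $Z$ satisfies
\begin{equation}\label{eq:lower}
\norm{Z}_*\geq\ip{A_1^TW}{Z}=\ip{W}{A_1Z}=\ip{W}{X}=\ip{JV^T}{Z_+}=c.
\end{equation}
So $Z_\pm$ are minimizers. By \eqref{eq:cert}, $A_1$ has full column rank $s$. If the tie is simple, $Z_+$ and $X$ therefore have rank one.

Next, let the $m-s$ columns of $A_2$ be a basis of the null space of $(WV)^T$, scaled so that $\norm{A_2^TW}\leq1$. Since $(WV)^TA_1=J$, the matrix $A=[A_1,A_2]$ is invertible. The two blocks $JV^T$ and $A_2^TW$ of $A^TW$ have orthogonal row spaces, so $\norm{A^TW}=1$. Thus the lower bound in \eqref{eq:lower} also holds for the dictionary $A$ and the same $X$. It is attained by $Z_\pm$ padded with zero rows.
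\end{proof}

It remains to produce a tie whenever the kernel is not a staircase. The following lemma gives two ways of doing so.

\begin{lemma}\label{lem:tools}
Let $\cN$ be a subspace of $\R^{m\times n}$.
\begin{enumerate}
\item[(a)] Let $G=uu^T-\tau\Id$, where $u$ is a unit vector and $0<\tau<1$. If $H\in\cN$ has rank $m$ and $GH\in\cN^\perp$, then $(H,GH)$ is a simple tie.
\item[(b)] Let $U\in\R^{m\times s}$ have orthonormal columns, and put $\cN[U]=\{K\in\R^{s\times n}:UK\in\cN\}$. If $\cN[U]$ has a simple tie, then $\cN$ has one of the same rank.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $G$ has one positive and $m-1$ negative eigenvalues. Since $H$ has full row rank, the same is true of $H^TGH$.

(b) We have $\cN[U]^\perp=U^T\cN^\perp$. So a tie of $\cN[U]$ has the form $(K,U^TW)$ with $W\in\cN^\perp$. The pair $(UK,W)$ has the same product $W^TUK$, and $\rank{UK}=\rank{K}$.
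\end{proof}

\begin{lemma}\label{lem:two}
A subspace $\cN\subseteq\R^{2\times n}$ without ties is a staircase.
\end{lemma}
\begin{proof}
First, we find a unit vector $v\in\R^n$ such that
\begin{equation}\label{eq:split}
Hvv^T\in\cN\quad\textrm{for all }H\in\cN.
\end{equation}
For a unit vector $u\in\R^2$, let $T_u(H)$ be the orthogonal projection of $uu^TH$ onto $\cN$. This is a self-adjoint operator on $\cN$, and an eigenvector $H_0$ has eigenvalue $\tau=\norm{uu^TH_0}_F^2/\norm{H_0}_F^2\in[0,1]$.

Suppose $0<\tau<1$ for some $u$ and $H_0$, and let $G=uu^T-\tau\Id$. Then $GH_0\in\cN^\perp$, so $H_0$ has rank one by Lemma \ref{lem:tools}(a). Write $H_0=av^T$ with $v$ a unit vector. The vector $b=Ga$ is nonzero and $bv^T\in\cN^\perp$, so $b\perp a$. Every $H\in\cN$ satisfies $b^THv=0$. In $\R^2$ this means that $Hv$ is a multiple of $a$, which gives \eqref{eq:split}.

Suppose instead that all eigenvalues of all the $T_u$ are $0$ or $1$. Each eigenvector $H_0$ of $T_u$ then satisfies $uu^TH_0\in\{0,H_0\}$, so $uu^T\cN\subseteq\cN$. The matrices $uu^T$ generate the algebra $\R^{2\times2}$, so $\cN$ is closed under all left multiplications. If $v^T$ is a normalized nonzero row of an element of $\cN$, then $av^T\in\cN$ for every $a$, and \eqref{eq:split} holds. If $\cN=\{0\}$, any $v$ works.

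Second, we show by induction on $n$ that $\cN$ has the form \eqref{eq:stair} for some subspaces $\cU_j$, not yet known to be nested. This is trivial for $n=1$. For $n>1$, complete $v$ to an orthogonal matrix $[v,V_\perp]$ and put $\cN'=\{K:KV_\perp^T\in\cN\}$. By \eqref{eq:split},
\begin{equation*}
\cN=\{H:\ Hv\in\cN v,\ HV_\perp\in\cN'\}.
\end{equation*}
A tie $(K,W)$ of $\cN'$ would give the tie $(KV_\perp^T,WV_\perp^T)$ of $\cN$. So the induction hypothesis applies to $\cN'$.

Finally, suppose $\cU_i$ and $\cU_j$ are incomparable. They are then distinct lines, spanned by vectors $a$ and $b$. Let $R$ be the rotation of $\R^2$ by a right angle, and put
\begin{equation*}
H=av_i^T+bv_j^T\in\cN,\qquad W=Rav_i^T-Rbv_j^T\in\cN^\perp.
\end{equation*}
With $c=(Ra)^Tb=-(Rb)^Ta\neq0$, we get $W^TH=c(v_iv_j^T+v_jv_i^T)$. So $(H,W)$ is a tie, a contradiction. Hence the $\cU_j$ form a chain, and we can reorder them increasingly.
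\end{proof}

\begin{lemma}\label{lem:general}
Let $r\geq2$. If $\cN\subseteq\R^{m\times n}$ has no simple tie of rank at most $r$, then $\cN_r$ is a staircase.
\end{lemma}
\begin{proof}
First, we show that $\cN_1$ is a staircase. For $u\in\R^m$, let $\cV(u)=\{v:uv^T\in\cN\}$. We claim that any two subspaces $\cV(u)$ and $\cV(u')$ are comparable. This is clear if $u$ and $u'$ are linearly dependent. Otherwise, let the columns of $U$ be an orthonormal basis of their span. Any tie of $\cN[U]$ has rank two and is simple, so there is none by Lemma \ref{lem:tools}(b). By Lemma \ref{lem:two}, $\cN[U]$ is a staircase. For a staircase \eqref{eq:stair} and any vector $a$,
\begin{equation*}
\{v:av^T\in\cS\}=\spn{\{v_j:a\in\cU_j\}},
\end{equation*}
and these subspaces form a chain. Taking $a=U^Tu$ and $a=U^Tu'$ proves the claim.

We can therefore choose an orthonormal basis $v_1,\dots,v_n$ of $\R^n$ such that every nonzero $\cV(u)$ equals $\spn{v_i,\dots,v_n}$ for some $i$. The subspaces $\cU_j=\{u:uv_j^T\in\cN\}$ then increase with $j$. Let $\cS$ be the staircase that they define. It is spanned by rank-one elements of $\cN$. It also contains every $uv^T\in\cN$, because $v$ is a combination of those $v_j$ that lie in $\cV(u)$. So $\cS=\cN_1$.

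Second, we show that $\cN_r=\cS$. Suppose not, and take an element of $\cN\setminus\cS$ of least rank $s$. Then $2\leq s\leq r$. Let the columns of $U\in\R^{m\times s}$ be an orthonormal basis of its column space, chosen so that each member of the chain $\cU_j\cap\spn{U}$ is spanned by some of these columns. Then $\cS[U]$ is closed under left multiplication by diagonal matrices. Let $\cR$ be the orthogonal complement of $\cS[U]$ in $\cN[U]$, so that
\begin{equation*}
\cN[U]=\cS[U]\oplus\cR,\qquad \cR\neq\{0\}.
\end{equation*}
Every nonzero $K\in\cR$ has $UK\in\cN\setminus\cS$. By the minimality of $s$, it has full row rank $s$.

Let $e_1$ be the first standard basis vector of $\R^s$. Consider the self-adjoint operator on $\cR$ that sends $K$ to the orthogonal projection of $e_1e_1^TK$ onto $\cR$. Let $K$ be an eigenvector. All of its $s\geq2$ rows are nonzero, so its eigenvalue satisfies
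\begin{equation*}
0<\tau=\norm{e_1e_1^TK}_F^2/\norm{K}_F^2<1.
\end{equation*}
Put $G=e_1e_1^T-\tau\Id$. The eigenvalue equation says that $GK\perp\cR$. Since $G$ is diagonal, every $L\in\cS[U]$ has $GL\in\cS[U]$, and so $\ip{GK}{L}=\ip{K}{GL}=0$. Thus $GK\in\cN[U]^\perp$. By the two parts of Lemma \ref{lem:tools}, $\cN$ has a simple tie of rank $s\leq r$, a contradiction.
\end{proof}

With the lemmas in hand, we can prove the theorems and the corollaries.

\begin{proof}[Proof of Theorem \ref{thm:class}]
Let $\cS$ be a staircase \eqref{eq:stair}, $H\in\cS$ and $W\in\cS^\perp$. Then $Wv_i\perp\cU_i$ and $Hv_j\in\cU_j$, so
\begin{equation}\label{eq:nil}
v_i^TW^THv_j=0\quad\textrm{for } i\geq j.
\end{equation}
Hence $W^TH$ is nilpotent.

If a dictionary of rank at most $r$ is ambiguous, Lemma \ref{lem:kkt} gives a tie $(H,W)$ of rank at most $r$. (For $r=1$ this is already impossible.) Then $H\in\cN_r$ and $W\in\cN^\perp\subseteq\cN_r^\perp$. The nonzero symmetric matrix $W^TH$ is not nilpotent, so $\cN_r$ is not a staircase. This proves (i).

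If $\cN_r$ is not a staircase, Lemma \ref{lem:general} gives a simple tie of rank at most $r$, and Lemma \ref{lem:dictionary} gives (ii). The last assertion is the case $r=\max(m,2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
The nuclear norm is semialgebraic, and $A\in\cB_d$ means that there exist $X$ and $d+1$ affinely independent minimizers. So $\cB_d$ is semialgebraic by the Tarski--Seidenberg theorem. By Lemma \ref{lem:kkt}, each $A\in\cB_d$ admits a $W\in\cN^\perp$ and linearly independent $K_1,\dots,K_d$ that satisfy \eqref{eq:kkt} with $Y=A^TW$. These conditions are semialgebraic too.

We use two standard facts \cite[Chapters 6 and 7]{dries}. A semialgebraic family of nonempty sets has a semialgebraic selection. Also, the domain of a semialgebraic map is a finite union of semialgebraic $C^1$ manifolds, on each of which the map is $C^1$. So $\cB_d$ is a finite union of manifolds $\mathcal{M}$ on which $W,K_1,\dots,K_d$ are $C^1$ functions of $A$. It suffices to find $d$ independent normal vectors at each point of $\mathcal{M}$.

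Let $K=\sum_ic_iK_i$ with constant coefficients. Put $S=Y^TK$ and $M=Y^TY$. By \eqref{eq:kkt}, $S$ is symmetric, $K=YS$ and $MS=S=SM$. Differentiating $MS=S$ along a curve in $\mathcal{M}$ gives
\begin{equation*}
\dot MS+(M-\Id)\dot S=0.
\end{equation*}
At the point in question, let $\Pi$ be the orthogonal projector onto $\spn{S}$. Then $\Pi(M-\Id)=0$ and $S\Pi=S$. Multiplying by $\Pi$ on the left and taking the trace, we obtain
\begin{equation*}
0=\tfrac12\,\mathrm{tr}(\dot MS)=\ip{\dot Y}{K}=\ip{\dot A}{WK^T}+\ip{\dot W}{AK}.
\end{equation*}
The last term vanishes, because $\dot W\in\cN^\perp$ and $AK\in\cN$. So $WK^T$ is normal to $\mathcal{M}$.

If $WK^T=0$, then $KY^T=0$, and hence $0=KY^TY=YSM=YS=K$. Therefore the normal vectors $WK_1^T,\dots,WK_d^T$ are linearly independent.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
If no dictionary is ambiguous, $\cN$ is a staircase, and \eqref{eq:nil} gives \eqref{eq:test}. If some dictionary is ambiguous, there is a tie, and it has $\trace{(W^TH)^2}=\norm{W^TH}_F^2>0$. In rational bases of $\cN$ and $\cN^\perp$, the left side of \eqref{eq:test} is a quartic polynomial in $mn$ variables. All of its coefficients can be computed in polynomial time.

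For the hardness, we reduce from the NP-complete problem \textsc{Partition} \cite{karp}: given positive integers $h_1,\dots,h_m$, are there signs with $\sum_i\epsilon_ih_i=0$? Let $H=\mathrm{diag}(h_1,\dots,h_m)$, and let $\cP$ be the orthogonal projection onto $H^\perp$, so that $\cN=\R H$. If such signs exist, then $(H,\mathrm{diag}(\epsilon_i))$ is a tie. Lemma \ref{lem:dictionary} with $V=\Id$ shows that $A_1=\Id$ is ambiguous. Conversely, if $\Id$ is ambiguous, then \eqref{eq:kkt} holds with $K=H$ and $Y=W$. The symmetric matrix $S=W^TH$ has trace zero, and $S^2=H^TWW^TH=H^2$. Its eigenvalues are thus $\epsilon_ih_i$ for some signs, and they sum to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sensors}]
Here $\cN=\{H:He_j\in\ker C_j\textrm{ for all }j\}$, so $\cN=\cN_1=\cN_2$. If the null spaces form a chain, $\cN$ is a staircase. Conversely, if $\cN$ is a staircase \eqref{eq:stair}, then $\ker C_j=\{u:ue_j^T\in\cN\}=\cU_i$, where $i$ is the least index with $e_j^Tv_i\neq0$. So the null spaces form a chain. Now apply Theorem \ref{thm:class}.
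\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noise}]
By strict convexity of the square, two minimizers $Z_1,Z_2$ of the penalized function have $\cP(AZ_1)=\cP(AZ_2)$. Both therefore solve \eqref{eq:main} with data $AZ_1$.

Conversely, let $Z_1\neq Z_2$ solve \eqref{eq:main}, and take $W$ from Lemma \ref{lem:kkt}. Write $W=\cP^*w$, where $\cP^*$ is the adjoint and $w$ lies in the range of $\cP$. Choose new data $X$ with $\cP(X)=\cP(AZ_1)+w/(2\lambda)$. At $Z_1$ and $Z_2$, the quadratic term has gradient $-A^TW$, and the nuclear norm has the subgradient $A^TW$. So both points are minimizers.
\end{proof}

\section{Conclusion}
We have determined how far the uniqueness theorem of \cite{source} extends to partially observed data. It holds for every dictionary exactly when the unobserved directions form a staircase, and it holds for almost every dictionary under any linear observation operator. The key step is Lemma \ref{lem:general}, where a single eigenvector, computed on the column space of a kernel element of least rank outside the staircase, yields an ambiguous dictionary. Our results concern uniqueness only, and we do not claim a closed form when the staircase has several steps. Corollary \ref{cor:noise} uses strict convexity of the loss, so it does not cover the $\ell_1$ and $\ell_{2,1}$ error terms of robust LRR.

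\end{document}
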